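\documentclass[3p]{elsarticle}
\usepackage{amsmath,amssymb,booktabs,hyperref}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newproof{proof}{Proof}

\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bbH}{\mathbb{H}}
\newcommand{\bbK}{\mathbb{K}}
\newcommand{\bbQ}{\mathbb{Q}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\DeclareMathOperator{\Span}{Span}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\trdeg}{trdeg}

\begin{document}

\begin{frontmatter}

\title{List Recovery in Homomorphic Sensing: Unlabeled Sensing below $2n$ Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In unlabeled sensing, the main instance of homomorphic sensing, $2n$ generic measurements determine every $n$-dimensional signal, while $n+1$ determine almost every signal. We describe what happens to the worst signal between these thresholds. For $m$ shuffled real measurements with $m-n\ge Cn/\log n$, the largest number of signals that share one observation is exactly $2^{\lfloor (n-1)/(m-n)\rfloor}$. Hence $(1+\varepsilon)n$ measurements determine every signal up to $2^{1/\varepsilon}$ candidates when $n$ is large. More generally, for $k$-sparse signals observed through $r<2k$ unidentified rows of a generic matrix of any size, the largest list has size $2^{\Theta(k/(r-k))}$ as soon as $r\ge k+2$, and it jumps to $2^{\Theta(k\log k)}$ at $r=k+1$. The upper bounds come from a theorem on the number of vectors of a generic subspace that can be written in an arbitrary finite alphabet. We also bound the dimension of lists for arbitrary linear maps, and show that list recovery is globally stable under noise.
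\end{abstract}

\begin{keyword}
homomorphic sensing, unlabeled sensing, linear regression without correspondences, list recovery, transcendence degree.
\end{keyword}

\end{frontmatter}

\section{Introduction}

\subsection{The ambiguity of homomorphic sensing}

Let $\bbH$ be $\bbR$ or $\bbC$. In homomorphic sensing \cite{TP19,Ts23,PT21}, a signal from a known set $\cX$ is observed through an unknown member of a known finite set $\cT$ of linear maps. The theory gives conditions under which the observation always identifies the signal. When these conditions fail, how much is lost? The following quantity measures the loss.

\begin{definition}[lists and ambiguity]\label{def:amb}
The list of an observation $y$ is the set of all $v\in\cX$ such that $\tau(v)=y$ for some $\tau\in\cT$. The ambiguity $\Lambda(\cX,\cT)$ is the supremum of the sizes of all lists.
\end{definition}

The homomorphic sensing property is the statement $\Lambda(\cX,\cT)=1$. This paper studies $\Lambda$ where that statement is false. Table \ref{table:results} is a guide to the results. Logarithms are in base $2$.

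\begin{table}[h!]
\centering
\begin{tabular}{ll}\toprule
Theorem \ref{thm:span} & dimension of lists, for subspace arrangements and arbitrary $\cT$\\
Theorem \ref{thm:alphabet} & number of vectors of a generic subspace over a finite alphabet\\
Proposition \ref{prop:noise} & global stability of lists under noise\\
Theorem \ref{thm:US} & growth of $\Lambda$ for dense and sparse unlabeled sensing, at every number of measurements\\
Theorem \ref{thm:exact} & exact value of $\Lambda$ for linear regression without correspondences\\
\bottomrule
\end{tabular}
\caption{Summary of results.}\label{table:results}
\end{table}

\subsection{Examples and related work}\label{subsec:related}

Let $A\in\bbH^{m\times n}$, and let $\Sigma_k\subset\bbH^n$ be the set of vectors with at most $k$ nonzero entries, so that $\Sigma_n=\bbH^n$. Let $\cS_{r,m}$ be the set of $r\times m$ matrices that select $r$ distinct coordinates in some order, and let $\cS_m=\cS_{m,m}$. \emph{Unlabeled sensing} \cite{UHV18} is the case $\cX=\bbH^n$, $\cT=\cS_{r,m}A$. For $r=m$ it is called \emph{linear regression without correspondences} \cite{HSS17}. Its sparse version, $\cX=\Sigma_k$, was introduced by Peng and Tsakiris \cite{PT21}.

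Two examples show how long lists arise. The hyperplane $h_1v_1+\dots+h_4v_4=0$ contains both $(h_3,h_4,-h_1,-h_2)$ and its permutation $(h_4,h_3,-h_2,-h_1)$. In the same way, a generic hyperplane of $\bbH^m$ contains $\lfloor m/2\rfloor!$ permutations of one vector. Next, all $m$ cyclic shifts of $(\cos(2\pi j/m))_{j\le m}$ lie in one plane. Thus a list of small dimension need not be short.

Definition \ref{def:amb} is the counterpart of list decoding. For linear codes under insertions and deletions, unique decoding costs a factor of two, by the half-Singleton bound \cite{CGHL21}; see \cite{ZSZG26} for unique decoding when permutations are allowed as well. Li, Gabrys and Farnoud \cite{LGF25} showed that list decoding from edits allows rates close to one. Verma, Hollanti and Tajeddine \cite{VHT26} gave a necessary condition for a prescribed list size, and \cite{RS26} studies list decoding of Reed--Solomon codes from $k+1$ surviving symbols. Insertions and deletions preserve the order of the surviving symbols, whereas in our problem the order is lost.

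In \emph{list recovery} of codes, each coordinate is given its own set of $\ell$ admissible values. At rate $R$ and gap $\varepsilon$ to capacity, every linear code has lists of size $\ell^{\Omega(R/\varepsilon)}$ \cite{CZ25,LS25}. Brakensiek, Chen, Dhar and Zhang \cite{BCDZ25} proved a nearly matching upper bound for random linear codes and constant $\ell$. In unlabeled sensing $\ell=r$, so a bound of this form would grow with the dimension. We obtain a constant by using that all coordinates share the \emph{same} set of values.

Several of our tools have precedents. Counting linearly independent members of a list goes back to Zyablov and Pinsker \cite{ZP81}, and is used in \cite{LGF25}. Our exponential lower bound adds up vectors with disjoint supports, in the spirit of \cite{CZ25,LS25}. The random choice of coordinates in Lemma \ref{lem:common} adapts the pruning argument of \cite{KRSW23}, and our spread sets are an affine version of those in \cite{ALWZ21}.

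\subsection{Existing homomorphic sensing theory}

For generic $A$, every signal in $\bbR^n$ is determined by $r\ge2n$ unlabeled measurements, and in general the factor two is necessary \cite{UHV18,HLS18}. This was extended to other linear maps in \cite{Do19,TP19,Ts23}. Peng and Tsakiris \cite{PT21} sharpened the conditions and extended them to subspace arrangements. In particular, they proved that $r\ge 2k$ suffices for all $k$-sparse signals, and they proved local stability under noise. On the other hand, $n+1$ measurements determine almost every signal \cite{HSS17,TP19}, with no information about the exceptional ones. For $k<r<2k$ we know of no earlier bound on the ambiguity other than the trivial count of selections and supports.

\section{Main Results}

We treat arbitrary maps in \S\ref{subsec:span}, finite alphabets in \S\ref{subsec:alphabet}, noise in \S\ref{subsec:noise} and unlabeled sensing in \S\ref{subsec:US}. The proofs are in \S\ref{sec:proofs} and \S\ref{sec:appendix}. A property holds for a \emph{generic} matrix if it holds on a non-empty Zariski open set.

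\subsection{Lists in a subspace arrangement}\label{subsec:span}

The set $A\Sigma_k$ is a subspace arrangement in $\bbH^m$, and it is a single subspace if $k=n$. Every structured arrangement of \cite{PT21} lies in a set of this form: let $A$ consist of bases of the generating subspaces.

\begin{theorem}[dimension of lists]\label{thm:span}
Let $\cT$ be a finite set of linear maps on $\bbH^m$, each of rank at least $r>k$. For a generic $A\in\bbH^{m\times n}$, every list of $(A\Sigma_k,\cT)$ spans a subspace of dimension at most $(r-1)/(r-k)$.
\end{theorem}

For $r\ge2k$, every list therefore lies on a line through the origin. The only remaining obstruction to uniqueness is $\tau_1(v)=\lambda\tau_2(v)$ with $\lambda\ne1$, which is what the codimension condition of \cite[Theorems 1 and 2]{PT21} excludes. No bound on the size of lists holds at this level of generality, as $\cT$ may consist of many multiples of the identity.

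\subsection{Vectors of a generic subspace over a finite alphabet}\label{subsec:alphabet}

Selections and permutations move entries without changing their values. This alone forces short lists.

\begin{theorem}[finite alphabets]\label{thm:alphabet}
Let $c,\ell$ be positive integers and $q=\ell/c$. Let $\cV$ be the column space of a generic $A\in\bbH^{m\times n}$. For every set $Y\subset\bbH$ consisting of $0$ and at most $\ell$ other numbers, the set $L$ of nonzero vectors of $\cV$ with at least $n+c$ entries in $Y$ satisfies
\begin{enumerate}[label=\roman*)]
\item $|L|\le(288\ell)^{2\ell}$;
\item $|L|\le 2^{180q}$ if $c\ge2$;
\item $|L|\le q^2\,2^{q}$ if $c\ge 2^{C_0q}$, where $C_0$ is an absolute constant.
\end{enumerate}
\end{theorem}

The alphabet $Y$ may be chosen after $A$, and the bounds depend on neither $m$ nor $n$. By Theorem \ref{thm:US} below, ii) fails for $c=1$, and the base $2$ in iii) cannot be lowered. We have not optimized the other constants.

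\subsection{Noisy list recovery}\label{subsec:noise}

Any bound on the ambiguity persists under noise, at every noise level and uniformly over all signals.

\begin{prop}[global stability]\label{prop:noise}
Let $\cX$ be a finite union of subspaces with $\Lambda=\Lambda(\cX,\cT)<\infty$. There is a constant $\sigma=\sigma(\cX,\cT)$ such that, for every $\overline y$ and every $\delta\ge0$, the set $\{v\in\cX:\min_{\tau\in\cT}\|\tau(v)-\overline y\|_2\le\delta\}$ is covered by $\Lambda$ closed balls of radius $\sigma\delta$.
\end{prop}

\subsection{Applications to unlabeled sensing}\label{subsec:US}

In the next two theorems $C$ is an absolute constant. The first one covers the whole range $k<r<2k$.

\begin{theorem}[dense and sparse unlabeled sensing]\label{thm:US}
Let $2\le k\le n$ and $k<r\le m$. Put $c=r-k$. For a generic $A\in\bbH^{m\times n}$, the ambiguity $\Lambda=\Lambda(\Sigma_k,\cS_{r,m}A)$ satisfies
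\begin{enumerate}[label=\roman*)]
\item $c=1\ \Rightarrow\ \lfloor r/2\rfloor!\le\Lambda\le(288r)^{2r}$;
\item $2\le c<k\ \Rightarrow\ 2^{k/(3c)}\le\Lambda\le2^{360k/c}$;
\item $c\ge Ck/\log k\ \Rightarrow\ 2^{\lfloor(k-1)/c\rfloor}\le\Lambda\le (r/c)^2\,2^{r/c}$.
\end{enumerate}
\end{theorem}

Thus $(1+\varepsilon)k$ unlabeled measurements determine every $k$-sparse signal up to $2^{O(1/\varepsilon)}$ candidates, however large $A$ is, provided that $\varepsilon k\ge2$. If the signs of the measurements are unknown too, then the same proof with $\ell=2r$ shows that i) and ii) hold with other constants.

When no measurement is missing, the lower bound in iii) is the exact answer.

\begin{theorem}[linear regression without correspondences]\label{thm:exact}
Let $n\ge2$ and $m-n\ge Cn/\log n$. For a generic $A\in\bbR^{m\times n}$,
\[
\Lambda(\bbR^n,\cS_mA)=2^{\lfloor (n-1)/(m-n)\rfloor}.
\]
\end{theorem}

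The classical threshold $2n$ is therefore the first step of a staircase. For large $n$, two candidates suffice exactly when $m\ge3n/2$, four exactly when $m\ge4n/3$, and eight exactly when $m\ge 5n/4$. Allowing three candidates instead of two saves no measurement.

\begin{remark}
We do not determine the exact value of $\Lambda$ for sparse signals, for $r<m$, or for a small surplus $c$. Our results concern identifiability: we give neither an efficient decoder nor an estimate of the constant $\sigma$ in Proposition \ref{prop:noise}.
\end{remark}

\section{Preliminaries}\label{sec:pre}

Call a matrix \emph{free} over a field if its entries are algebraically independent over that field. If no field is named, freeness and transcendence degrees are over $\bbQ$. The following standard fact is proved in \S\ref{sec:appendix}.

\begin{lemma}\label{lem:free}
Let $\bbK_0\subset\bbH$ be a finitely generated field. Suppose that a property of $A\in\bbH^{m\times n}$ is expressed by a first-order formula with coefficients in $\bbK_0$, and holds whenever $A$ is free over $\bbK_0$. Then it holds for a generic $A$.
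\end{lemma}

For fixed parameters, all the conclusions of Theorems \ref{thm:span}--\ref{thm:exact} are of this kind. So from now on $A$ is free, $a_1,\dots,a_m$ are its rows, and $\cV\subset\bbC^m$ is its complex column space. Any $n$ rows are linearly independent. We repeatedly use that a point of a $t$-dimensional affine subspace defined over a field has transcendence degree at most $t$ over that field.

For a non-empty finite $F\subset\cV$, we write $\dim F$ for the dimension of its complex affine hull $\aff F$. Let $\bbK\subset\bbC$ be a field of finite transcendence degree $\gamma$. Let $U(F)$ be the $\bbK$-span of the differences of elements of $F$, with $U(\varnothing)=0$. Dimensions of $\bbK$-spaces are always taken over $\bbK$. We call $F$ \emph{$\bbK$-rational} if $\dim U(F)=\dim F$. Equivalently, vectors of $U(F)$ that are independent over $\bbK$ are independent over $\bbC$. This property passes to subsets. By adjoining to $\bbQ$ the coordinates of the points of $F$ in an affine basis chosen from $F$, we see that
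\begin{equation}\label{eq:gamma}
\text{$F$ is $\bbK$-rational for some $\bbK$ with }\gamma\le(|F|-1)\dim F .
\end{equation}

Our method is to view $\bbC$ as a vector space over $\bbK$, and to play two facts against each other. The first is that the entries of vectors of $\cV$ span a large $\bbK$-space.

\begin{lemma}[expansion]\label{lem:exp}
Let $F\subset\cV$ be $\bbK$-rational and let $G_1,\dots,G_m\subset F$. Let $D\subset\bbC$ be the $\bbK$-span of all $u_i$ with $i\in[m]$ and $u\in U(G_i)$. Then
\[
\dim D\ \ge\ \trdeg_{\bbK}\bbK(D)\ \ge\ \sum_i\dim U(G_i)-n\dim F-\gamma .
\]
\end{lemma}

\begin{proof}
A basis of $D$ generates $\bbK(D)$, which gives the first inequality. Let $A\xi_1,\dots,A\xi_t$ be a basis of $U(F)$, so that $t=\dim F$. A basis of $U(G_i)$ gives $\dim U(G_i)$ independent linear equations on $a_i$, with coefficients in $\bbK(D,\xi_1,\dots,\xi_t)$. Hence
$mn\le\gamma+\trdeg_\bbK\bbK(D)+nt+\sum_i(n-\dim U(G_i))$. \qed
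\end{proof}

The second fact is that dividing out this space identifies letters of the alphabet. Fix a finite $Y\subset\bbC$ containing $0$. For a $\bbK$-subspace $D\subset\bbC$, let $N(D)$ be the number of nonzero classes of $\bbC/D$ that meet $Y$. Let $G\subset\cV$ be a non-empty finite set with $v_i\in Y$ for all $v\in G$. To \emph{contract $G$ at $i$} is to replace $D$ by $D+\{u_i:u\in U(G)\}$. The \emph{kernel}, \emph{gain} and \emph{cost} of this step are
\[
Z=\{u\in U(G):u_i\in D\},\qquad g=\dim U(G)-\dim Z,\qquad e=\#\{\text{cosets of $Z$ that meet $G$}\}-1,
\]
where $D$ is taken before the step. Contracting the empty set does nothing, and has $Z=0$ and $g=e=0$.

\begin{lemma}[contraction]\label{lem:contr}
A contraction increases $\dim D$ by $g$ and decreases $N(D)$ by at least $e$. Moreover $e\ge g$. In particular, the costs of any sequence of contractions add up to at most $|Y|-1$.
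\end{lemma}

\begin{proof}
The map $u\mapsto u_i$ embeds $U(G)/Z$ in $\bbC/D$. So $\dim D$ grows by $g$, and the letters $v_i$, $v\in G$, lie in exactly $e+1$ classes modulo $D$. After the step they lie in one class. Finally, $U(G)/Z$ is spanned by $e$ differences. \qed
\end{proof}

For $\theta\ge1$, we call $F$ \emph{$\theta$-spread} if
\[
|G|\le\theta^{\dim G-\dim F}\,|F|\qquad\text{for every non-empty }G\subset F .
\]
Then $|F|\ge\theta^{\dim F}$. Among the non-empty subsets $G$ of any finite set, one that maximizes $|G|\theta^{-\dim G}$ is $\theta$-spread.

\section{Proofs}\label{sec:proofs}

Theorem \ref{thm:US} follows from Theorem \ref{thm:alphabet} and two constructions. The upper bound in Theorem \ref{thm:exact} uses only Theorem \ref{thm:span} and \S\ref{sec:pre}, and can be read independently of \S\ref{subsec:proof-alphabet}.

\subsection{Proof of Theorem \ref{thm:span}}

Let $\bbK_0$ be generated by the matrix entries of the maps in $\cT$, and let $A$ be free over $\bbK_0$. Let $v_j=Ax_j$, $j\in[w]$, be linearly independent members of one list, with $x_j\in\Sigma_k$. After a common scaling, $v_1$ has an entry equal to $1$. For $j\ge2$, an equation $\tau_j(v_j)=\tau_1(v_1)$ places $v_j$ in an affine space of dimension at most $m-r$, defined over $\bbK_0(v_1)$. Each $x_j$ has at most $k$ nonzero entries. Given all $v_j$ and $x_j$, each row of $A$ satisfies $w$ independent linear equations. Therefore
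\[
mn\le(m-1)+(w-1)(m-r)+wk+m(n-w),
\]
that is, $w(r-k)\le r-1$. \qed

\subsection{Proof of Theorem \ref{thm:alphabet}}\label{subsec:proof-alphabet}

We prove the bounds over $\bbC$, for every free $A$. We may assume $|Y|=\ell+1$, and we may replace $L$ by an arbitrary non-empty finite subset. For each $v\in L$, fix a set $S(v)$ of exactly $n+c$ indices $i$ with $v_i\in Y$.

\subsubsection{Common indices}

The sets $S(v)$ vary with $v$. Our first goal is to show that they overlap heavily on a spread set. In a sequence $v^1,\dots,v^s$ of elements of $L$, call an index $i\in S(v^j)$ \emph{old} for $v^j$ if $v^j\in\Span\{v^l:l<j,\ i\in S(v^l)\}$, and \emph{new} otherwise.

\begin{lemma}\label{lem:new}
If $v^j$ has $\nu_j$ new indices, then $\sum_j\min\{\nu_j,c\}\le\ell$. In particular, $\dim\Span L\le q$.
\end{lemma}

\begin{proof}
Write $v^j=A\xi_j$ and $\bbK_j=\bbQ(Y,\xi_1,\dots,\xi_j)$. If $i$ is old for $v^j$, then $\xi_j$ lies in
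\[
\Big\{\sum_l\lambda_l\xi_l:\ \sum_l\lambda_lv^l_i=v^j_i\Big\},
\]
where $l$ runs over the indices $l<j$ with $i\in S(v^l)$. This affine space is defined over $\bbK_{j-1}$, and it lies in the hyperplane $a_i\xi=v^j_i$. There are $n+c-\nu_j$ old indices, so the intersection of these spaces has dimension at most $\max\{0,\nu_j-c\}$. Thus $\trdeg\bbK_s\le\ell+\sum_j\max\{0,\nu_j-c\}$.

Each time that $i$ is new, $a_i$ acquires one more independent linear equation over $\bbK_s$. Since $A$ is free, $\trdeg\bbK_s\ge\sum_j\nu_j$, and the inequality follows. For the last claim, in a linearly independent sequence all indices are new. \qed
\end{proof}

\begin{lemma}\label{lem:common}
Let $F\subset L$ have dimension $t\ge1$, and put $R=q/t\ge1$. Suppose that $F$ is $\theta$-spread with $\theta\ge(288R)^2$. Then there are $I\subset J\subset[m]$ and $F^\circ\subset F$ such that
\begin{enumerate}[label=\alph*)]
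\item $|J|\le n+80\ell$, $|I|=t$, and the projection onto the coordinates in $I$ is injective on $\aff F$;
\item every $v\in F^\circ$ satisfies $I\subset S(v)$ and $|S(v)\cap J|\ge n+3c/4$;
\item $|F^\circ|\ge(300R)^{-t}|F|$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Choice of $J$.} Take a longest sequence $v^1,\dots,v^s$ in $F$ in which every term has at least $c/8$ new indices. By Lemma \ref{lem:new}, $s\le8q=8Rt$. Put
\[
W_i=\Span\{v^j:i\in S(v^j)\},\qquad w_i=\dim W_i,\qquad w=\dim\Span F\in\{t,t+1\},\qquad\mu=\ell+sw .
\]
Apply \eqref{eq:gamma} and Lemma \ref{lem:exp} to $\{0,v^1,\dots,v^s\}$, with $G_i=\{0\}\cup\{v^j:i\in S(v^j)\}$. The space $D$ is spanned by letters of $Y$, so
\begin{equation}\label{eq:wi}
\sum_iw_i\le nw+\mu .
\end{equation}

Let $p_i$ be the fraction of $v\in F$ with $i\in S(v)$ and $v\in W_i$. The sequence cannot be extended, so every $v\in F$ is counted for at least $n+7c/8$ indices. Hence $\sum_i(w_i-p_iw)\le\mu$. A non-empty subset of $F\cap W_i$ has dimension at most $t-(w-w_i)$, so $p_i\le\theta^{-(w-w_i)}$. Also $p_i=0$ if $w_i=0$. If $1\le w_i<w$, then $w/w_i\le2^{w-w_i}$, which gives $p_iw\le w_i/2$. The indices with $w_i=w$ contribute non-negative terms, and therefore
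\begin{equation}\label{eq:partial}
\sum_{i:\,w_i<w}w_i\le2\mu .
\end{equation}

Let $J=\{i:w_i>w/2\}$. By \eqref{eq:wi} and \eqref{eq:partial},
\[
|J|\le n+5\mu/w\le n+a,\qquad\text{where } a:=40R(c+t)\le80\ell .
\]
Since $\mu\le9Rcw^2$ and $w^2\le4^{w-1}$, inequality \eqref{eq:partial} also gives
\[
\sum_{i\notin J}p_i\le2\mu\,\theta^{-w/2}\le18Rc\,\theta^{-1/2}\le c/16 .
\]
By Markov's inequality, at least half of the $v\in F$ are counted for at most $c/8$ indices outside $J$. Call them \emph{good}. They satisfy $|S(v)\cap J|\ge n+3c/4$.

\emph{Choice of $I$.} Start with the complex direction space of $\aff F$. For $u=t,t-1,\dots,1$, choose uniformly an index of $J$ whose coordinate is not identically zero on the current $u$-dimensional space, and pass to the subspace where that coordinate vanishes. The $t$ chosen indices form $I$.

At most $n-u$ coordinates vanish on a $u$-dimensional subspace of $\cV$. So for a good $v$, at least $3c/4+u$ of the candidates lie in $S(v)$, and at most $a$ do not. The chosen index lies in $S(v)$ with conditional probability at least
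\[
\frac{3c/4+u}{3c/4+u+a}\ge\frac{3(c+u)}{164R(c+t)}\ge\frac{u}{55Rt}.
\]
Thus $I\subset S(v)$ with probability at least $t!\,(55Rt)^{-t}\ge(150R)^{-t}$. Some outcome works for this fraction of the good vectors, and these form $F^\circ$. \qed
\end{proof}

\subsubsection{Proof of parts i) and ii)}

Suppose that $\theta_1\ge\theta_2\ge\dots\ge1$, and that no subset of $L$ of dimension $t\ge1$ is $\theta_t$-spread. Then each $F\subset L$ of dimension $t\ge1$ has a subset $G$ of smaller dimension with $|F|\le\theta_t^{\,t-\dim G}|G|$. By induction,
\begin{equation}\label{eq:product}
|L|\le\theta_1\theta_2\cdots\theta_{\dim L}.
\end{equation}

For i), take $\theta_t=(288\ell)^2$. If $F$ were $\theta_t$-spread of dimension $t\ge1$, then Lemma \ref{lem:common} would apply. A vector of $F^\circ$ is determined by $t$ letters, so $\theta_t^{\,t}\le|F|\le(300R(\ell+1))^t\le(600\ell^2)^t$. This is false. Now \eqref{eq:product} and $\dim L\le\ell$ prove i).

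For ii), the field given by \eqref{eq:gamma} is too large. We find a dense subset that is rational over a much smaller field.

\begin{lemma}\label{lem:nospread}
Let $c\ge2$, $1\le t\le q$, $R=q/t$ and $\beta=2700R^2$. No $F\subset L$ of dimension $t$ is $\beta^{12}$-spread.
\end{lemma}

\begin{proof}
Suppose that $F$ is, and take $I,J,F^\circ$ from Lemma \ref{lem:common}. Let $b=\lfloor ct/2\rfloor$. As $c\ge2$, we have $t\le b\le\ell$ and $b\ge ct/3$. A random $b$-subset $Y_0$ of $Y\setminus\{0\}$ contains any given set of at most $t$ nonzero letters with probability at least $\binom bt/\binom\ell t\ge(9R)^{-t}$. So for some $Y_0$, the set
\[
F'=\{v\in F^\circ:\ v_i\in Y_0\cup\{0\}\text{ for all }i\in I\}
\]
has $|F'|\ge\beta^{-t}|F|$. Put $\bbK=\bbQ(Y_0)$, so that $\gamma\le ct/2$. The projection onto $I$ embeds $U(F')$ in $\bbK^I$, and hence $F'$ is $\bbK$-rational.

Let $\theta=\beta^6$, let $F''\subset F'$ maximize $|G|\theta^{-\dim G}$, and let $u=\dim F''$. Then $F''$ is $\theta$-spread, and
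\[
\beta^{-t}\theta^{u-t}|F|\le|F''|\le\theta^{2(u-t)}|F| .
\]
Thus $\theta^{t-u}\le\beta^t$, that is, $u\ge5t/6$.

For $i\in J$, let $G_i=\{v\in F'':i\in S(v)\}$ and $p_i=|G_i|/|F''|$. Then $\sum_{i\in J}p_i\ge n+3c/4$. Starting from $D=0$, contract $G_i$ at $i$ for each $i\in J$ in turn. Let $e_i$ be the cost and $z_i$ the dimension of the kernel. At the end $\dim D=\sum_i(\dim U(G_i)-z_i)$, so Lemma \ref{lem:exp} gives $\sum_iz_i\le nu+\gamma$. Therefore
\begin{equation}\label{eq:surplus}
\sum_{i\in J}(p_iu-z_i)\ge\frac{3cu}4-\gamma\ge\frac{ct}8 .
\end{equation}

A term with $z_i=u$ is not positive. If $z_i<u$, spreadness gives $p_i\le(e_i+1)\theta^{-(u-z_i)}$, and so
\[
p_iu-z_i\le p_i(u-z_i)\le(e_i+1)/\theta .
\]
By Lemma \ref{lem:contr}, the terms with $e_i\ge1$ add up to at most $2\ell/\theta$. An index with $e_i=0$ and $z_i<u$ has $p_i\le1/2$. There are at most $2\sum_{i\in J}(1-p_i)\le160\ell$ such indices. Now \eqref{eq:surplus} yields $ct/8\le162\ell/\theta$. This says $\theta\le1296R$, a contradiction. \qed
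\end{proof}

With $t=\dim L\le q$, Lemma \ref{lem:nospread} and \eqref{eq:product} give
\[
|L|\le2700^{12t}\big(q^t/t!\big)^{24}\le2700^{12q}\exp(24q)\le2^{180q}.
\]
This proves ii).

\subsubsection{Proof of part iii)}

If iii) fails, we may assume $|L|=\lfloor q^22^q\rfloor+1$. Lemma \ref{lem:new} gives $q\ge1$. By \eqref{eq:gamma}, the set $L\cup\{0\}$ is $\bbK$-rational for a field with $\gamma\le q|L|$. If $C_0$ is large enough, then $c>\gamma$ and
\[
q':=\ell/(c-\gamma)\le q+1/10 .
\]
Set $S(0)=[m]$. The next lemma contracts a chain of subsets, the most spread one first.

\begin{lemma}\label{lem:affine}
If $P\subset L$ is non-empty and $0\notin\aff P$, then $|P|\le2^{q'-1}$.
\end{lemma}

\begin{proof}
\emph{The chain.} Let $F_0=P\cup\{0\}$ and $h_0=1$. Let $F_1\subset P$ maximize $|G|2^{-\dim G}$. For $j\ge1$, as long as $F_j$ is not a point, let $h_j$ be the largest $h$ for which $F_j$ is $2^h$-spread. Let $F_{j+1}\subset F_j$ be a subset of smaller dimension that attains equality in the definition of $2^{h_j}$-spread. Then $F_{j+1}$ is $2^{h_j}$-spread too, so $1=h_0\le h_1\le\cdots$. The chain ends at a point $F_s$, with $s\ge1$. Writing $t_j=\dim F_j$ and $\Delta_j=t_j-t_{j+1}\ge1$, we have
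\begin{equation}\label{eq:H}
1+\log|P|\le H:=\sum_{j<s}h_j\Delta_j .
\end{equation}

\emph{The contractions.} Let $G_{ij}=\{v\in F_j:i\in S(v)\}$. Start from $D=0$. For $j=s-1,\dots,0$, contract $G_{ij}$ at $i$ for every $i$. Let $e_{ij}$ be the cost. The kernel $Z_{ij}$ contains $U(G_{i,j+1})$, and we put $z_{ij}=\dim Z_{ij}-\dim U(G_{i,j+1})$. Let $e_j$ and $z_j$ be the sums over $i$.

After level $j$ we have $\dim D=\sum_i\dim U(G_{ij})-\sum_{l\ge j}z_l$. So Lemma \ref{lem:exp} gives $\sum_{l\ge j}z_l\le nt_j+\gamma$. Multiply by $h_j-h_{j-1}\ge0$, with $h_{-1}=0$, and sum over $j$. Since $h_{s-1}\le H$, we obtain
\begin{equation}\label{eq:abel}
\sum_jh_jz_j\le(n+\gamma)H .
\end{equation}

\emph{The levels $j\ge1$.} Let $\chi_{ij}=1$ if $G_{ij}\ne\varnothing=G_{i,j+1}$, and $\chi_{ij}=0$ otherwise. Put $\chi_j=\sum_i\chi_{ij}$ and $b_i=e_{ij}+h_jz_{ij}+\chi_{ij}$. The set $G_{ij}$ is covered by $e_{ij}+1\le2^{e_{ij}}$ cosets of $Z_{ij}+U(F_{j+1})$. This space has dimension at most $t_{j+1}+z_{ij}$, so each coset holds at most $2^{h_jz_{ij}}|F_{j+1}|$ points of $F_j$. If $G_{i,j+1}\neq\varnothing$, then one of these cosets contains all of $F_{j+1}$. In every case,
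\[
|G_{ij}\setminus F_{j+1}|\le(2^{b_i}-1)|F_{j+1}|,\qquad\text{while}\qquad|F_j\setminus F_{j+1}|=(2^{h_j\Delta_j}-1)|F_{j+1}| .
\]
Hence $G_{ij}$ contains a fraction at most $b_i/(h_j\Delta_j)$ of $F_j\setminus F_{j+1}$. Indeed, this follows from the convexity of $2^x-1$ if $b_i\le h_j\Delta_j$, and it is trivial otherwise. The fractions add up to $n+c$, so
\begin{equation}\label{eq:level}
e_j+h_jz_j+\chi_j\ge(n+c)h_j\Delta_j .
\end{equation}

\emph{The level $j=0$.} Cost is at least gain, so $e_{i0}+z_{i0}\ge\dim U(G_{i0})-\dim U(G_{i1})$. There are $n+c+\sum_{j\ge1}\chi_j$ non-empty sets $G_{i1}$. Adding the origin raises the dimension of each of them by one. Moreover, $P$ contains $\Delta_0-1$ vectors that are independent modulo $\Span F_1$, and each of them raises the dimension further at $n+c$ indices. Thus
\begin{equation}\label{eq:level0}
e_0+z_0\ge(n+c)\Delta_0+\sum_{j\ge1}\chi_j .
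\end{equation}

Add \eqref{eq:level} for all $j\ge1$ to \eqref{eq:level0}, and subtract \eqref{eq:abel}. This gives $(c-\gamma)H\le\sum_je_j\le\ell$, and \eqref{eq:H} finishes the proof. \qed
\end{proof}

Let $L'\subset L$ maximize $|G|/\dim\Span G$ over non-empty subsets $G$, and put $w=\dim\Span L'$. Then $|L|\le q|L'|$. Starting from $D=0$, contract $\{0\}\cup\{v\in L':i\in S(v)\}$ at $i$ for every $i$, with kernel $Z_i$ and cost $e_i$. As before, $\sum_i\dim Z_i\le nw+\gamma$.

By the choice of $L'$, the space $Z_i$ holds at most $|L'|\dim Z_i/w$ points of $L'$. By $\bbK$-rationality, the complex affine hull of each of the other $e_i$ cosets misses the origin, so Lemma \ref{lem:affine} applies to the points of $L'$ in it. Counting the pairs $(v,i)$ with $v\in L'$ and $i\in S(v)$ gives
\[
(n+c)|L'|\le(n+\gamma)|L'|+\ell\,2^{q'-1}.
\]
Hence $|L|\le qq'2^{q'-1}\le q^22^q$, a contradiction. \qed

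\subsection{Proof of Proposition \ref{prop:noise}}

Index by $\alpha$ the pairs $(\tau_\alpha,W_\alpha)$ that consist of a map in $\cT$ and one of the subspaces of $\cX$. Since $\Lambda<\infty$, each $\tau_\alpha$ is injective on $W_\alpha$. Let $\Omega$ be the set of $\alpha$ for which some $v_\alpha\in W_\alpha$ satisfies $\|\tau_\alpha(v_\alpha)-\overline y\|_2\le\delta$. By injectivity, every other such vector of $W_\alpha$ is within $O(\delta)$ of $v_\alpha$.

Consider the linear map $(u_\alpha)_{\alpha\in\Omega}\mapsto(\tau_\alpha(u_\alpha)-\tau_\beta(u_\beta))_{\alpha,\beta\in\Omega}$ on $\bigoplus_{\alpha\in\Omega}W_\alpha$. Its value at $(v_\alpha)$ has norm $O(\delta)$, so $(v_\alpha)$ is within $O(\delta)$ of an element $(u_\alpha)$ of its kernel. The vectors $u_\alpha$ belong to one list, so at most $\Lambda$ of them are distinct. The implied constants depend only on $\Omega$, for which there are finitely many possibilities. \qed

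\subsection{Proof of Theorem \ref{thm:US}}\label{subsec:proof-US}

\emph{Upper bounds.} The list of $y=0$ is $\{0\}$, because all $r\times k$ submatrices of $A$ have rank $k$. For $y\neq0$, let $Y=\{0,y_1,\dots,y_r\}$. If $x$ is in the list of $y$, then $(x,Ax)$ is nonzero and has at least $(n-k)+r=n+c$ entries in $Y$. Choose an $n\times n$ matrix $B$ that is free over $\bbQ(A)$. The space of all $(x,Ax)$ is the column space of the free matrix $\binom{B}{AB}$. So Theorem \ref{thm:alphabet} applies with $\ell=r$ and $q=r/c$. This gives the upper bounds in i) and ii).

In iii), we have $q\le1+(\log k)/C$ and $c\ge C\sqrt k/2$. Hence, for any given $C_0$ and all large enough $C$,
\begin{equation}\label{eq:range}
c\ge2^{C_0q}\qquad\text{and}\qquad c^2\ge2k .
\end{equation}
The upper bound in iii) follows.

\emph{Lower bounds.} We use only the first $r$ rows and the first $k$ columns of $A$. The column space of this submatrix is the kernel of a free matrix $H\in\bbH^{c\times r}$. It suffices to find many permutations of one vector in $\ker H$.

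Let $c=1$, $H=(h_1,\dots,h_r)$ and $p=\lfloor r/2\rfloor$. For each bijection $\pi:[p]\to\{p+1,\dots,2p\}$, set $v_i=h_{\pi(i)}$ and $v_{\pi(i)}=-h_i$ for $i\in[p]$, and set $v_r=0$ if $r$ is odd. These $p!$ distinct vectors lie in $\ker H$ and are permutations of each other. This proves i).

For general $c$ we show that
\begin{equation}\label{eq:lower}
\Lambda\ge2^s,\qquad s=\min\big\{\lfloor(k-1)/c\rfloor,\ \lfloor r/(c+2)\rfloor\big\}.
\end{equation}
Choose disjoint blocks $B_1,\dots,B_s\subset[r]$ of size $c+2$. Let $\mathbf 1_j$ be the indicator vector of $B_j$, and let $P_j$ shift $B_j$ cyclically and fix the other coordinates. The signed maximal minors of the columns $B_j$ of $H$, with a row of ones appended, form a vector $z_j\in\ker H$. It is supported on $B_j$ and its entries add up to zero. So there is a unique $b_j$, supported on $B_j$ minus its last element, with $(P_j-I)b_j=z_j$.

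Let $E$ be the matrix whose columns are all $Hb_j$, all $H\mathbf 1_j$, and the columns of $H$ outside the blocks. It has $r-sc\ge c+1$ columns. We claim that all $z_j$ and all $c\times c$ minors of $E$ are nonzero. They are given by polynomials in $H$ over $\bbQ$, so one example suffices. Let the first two columns of each block coincide, and let $H$ be otherwise generic. In the coordinates of the block, $z_j$ and $b_j$ are then nonzero multiples of $(-1,1,0,\dots,0)$ and $(1,0,\dots,0)$. Up to scaling of its columns, $E$ is then a generic matrix, which proves the claim.

It follows that $\ker E$ contains a vector with no zero entry. This gives
\[
v=\sum_j(\alpha_jb_j+\beta_j\mathbf 1_j)+v'\in\ker H,
\]
with all $\alpha_j\ne0$ and $v'$ supported outside the blocks. For $J\subset[s]$, the vector $\big(\prod_{j\in J}P_j\big)v=v+\sum_{j\in J}\alpha_jz_j$ lies in $\ker H$. These vectors are distinct, which proves \eqref{eq:lower}.

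If $2\le c<k$, then $\lfloor(k-1)/c\rfloor\ge k/(2c)$ and $\lfloor r/(c+2)\rfloor\ge(k-1)/(c+2)\ge k/(3c)$. This proves ii). If $c^2\ge2k$, then $u=\lfloor(k-1)/c\rfloor$ satisfies $2u\le c$. Hence $u(c+2)\le r$ and $s=u$, which proves iii). \qed

\subsection{Proof of Theorem \ref{thm:exact}}

The lower bound is part of Theorem \ref{thm:US}. For the upper bound, put $c=m-n$, and let $q$ now denote the integer $\lfloor(m-1)/c\rfloor$. Then $m\le(q+1)c$, and we must show that $\Lambda\le2^{q-1}$.

Suppose that $L\subset\cV$ consists of $2^{q-1}+1$ permutations of a real vector $y$. Scale $y$ so that one entry is $1$, and let $Y$ consist of $0$ and the entries of $y$. By Theorem \ref{thm:span},
\[
w:=\dim\Span L\le q .
\]
By \eqref{eq:gamma}, the set $L\cup\{0\}$ is $\bbK$-rational for a field with $\gamma\le q|L|$. As in \eqref{eq:range}, a large enough $C$ ensures that
\begin{equation}\label{eq:large}
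c>2(2q+1)|L|\gamma .
\end{equation}

\subsubsection{A filtration of the list}

Call a non-empty finite set $F$ \emph{$j$-rich} if $|\psi(F)|\ge j\dim\psi(F)+1$ for every complex linear map $\psi$. If $F\subset L$ is $j$-rich, then every contraction of $F$ satisfies
\begin{equation}\label{eq:rich}
\text{cost}\ \ge\ j\cdot\text{gain}.
\end{equation}
To see this, let $\psi$ be the quotient by the complex span of the kernel.

Let $j\ge2$. If $F$ is not $j$-rich, then some $\psi$ with $s=\dim\psi(F)\ge1$ takes at most $js\le j^s$ values on $F$. Its largest fiber has at least $j^{-s}|F|$ points and dimension at most $\dim F-s$. We can repeat this step until the set is $j$-rich.

Starting from $F_1=L$, obtain in this way a $j$-rich set $F_j\subset F_{j-1}$ for each $j\ge2$, with $F_j=F_{j-1}$ if $F_{j-1}$ is already $j$-rich. Put $t_j=\dim F_j$ and $\kappa=\sum_{j\ge1}t_j$. Then $t_j=0$ for $j\ge|L|$, and $|F_j|\le(j+1)^{t_j-t_{j+1}}|F_{j+1}|$. Therefore
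\begin{equation}\label{eq:slack}
\kappa-\log|L|\ \ge\ \sum_{j\ge1}\big(j-\log(j+1)\big)(t_j-t_{j+1}),
\end{equation}
where all terms are non-negative. Since $L$ lies on a real sphere, no three of its points are collinear. Hence $t_j\ne1$ for $j\ge2$.

Let $D_0$ be the $\bbK$-span of $Y$. For $j\ge2$, let $D_j$ be the $\bbK$-span of all entries of all vectors in $U(F_j)$. Put $\rho_j=\dim D_j$. Lemma \ref{lem:exp}, applied to $L\cup\{0\}$ and to $F_j$, gives
\begin{equation}\label{eq:rho}
\rho_0\ge cw-\gamma,\qquad\rho_j\ge ct_j-\gamma .
\end{equation}
Starting from $D=0$, contract $F_j$ at all indices, for $j$ decreasing to $2$. By \eqref{eq:rich}, the total cost is at least $\sum_{j\ge2}j(\rho_j-\rho_{j+1})$. Also $N(0)\le m$ and $N(D_2)\ge\rho_0-\rho_2$. Thus
\begin{equation}\label{eq:main}
m\ \ge\ N(D_2)+2\rho_2+\sum_{j\ge3}\rho_j\ \ge\ \rho_0+\sum_{j\ge2}\rho_j\ \ge\ c\,(\kappa+w-t_1)-|L|\gamma .
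\end{equation}

We have $w=t_1+1$ if $0\notin\aff L$, and $w=t_1$ otherwise. In the second case we need one more object. Choose $w+1$ affinely independent points $\Pi_0y,\dots,\Pi_wy$ of $L$, with $\Pi_l\in\cS_m$. By $\bbK$-rationality, $0=\sum_l\lambda_l\Pi_ly$ with $\lambda_l\in\bbK$ and $\sum_l\lambda_l=1$. The matrix
\[
M=\sum_l\lambda_l\Pi_l
\]
satisfies $My=0$. All its row and column sums are $1$, and each row has at most $w+1$ nonzero entries.

\subsubsection{The case $t_3>0$}

Here $t_3\ge2$, and \eqref{eq:slack} gives $\kappa\ge\log|L|+2>q+1$. By \eqref{eq:main} and \eqref{eq:large}, $m\ge(q+2)c-|L|\gamma>(q+1)c$, a contradiction.

\subsubsection{The case $t_3=0<t_2$}

We first show that $\kappa>\log|L|+1$. If $t_2\ge3$, this follows from \eqref{eq:slack}, since $3(2-\log3)>1$. If $t_2=2$, then $F_2$ is a planar set that is not $3$-rich. So it has at most six points or lies on three lines, and in both cases $|F_2|\le6$. Then $\log|L|\le t_1-2+\log6<\kappa-1$. Consequently $\kappa\ge q+1$, and
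\begin{equation}\label{eq:tight}
m\le c\kappa=c(t_1+t_2).
\end{equation}
By \eqref{eq:main} and \eqref{eq:large}, this forces $w=t_1$. So $0\in\aff L$ and $M$ is defined.

\emph{Suppose that $t_1>t_2$.} The $N=N(D_2)$ nonzero classes of $Y$ span $D_0/D_2$. Each row of $M$ gives a $\bbK$-linear relation among them, which involves at most $w+1$ classes. In the sum of these relations, the coefficient of a class is the number of entries of $y$ in it, which is not zero. So a maximal independent set of these relations involves every class, and has at least $N/(w+1)$ members. Thus $N\ge(1+1/w)(\rho_0-\rho_2)$. By \eqref{eq:main} and \eqref{eq:rho},
\[
m\ge\Big(1+\frac1w\Big)\rho_0+\Big(1-\frac1w\Big)\rho_2\ge c(t_1+t_2)+\frac cw-2\gamma .
\]
This contradicts \eqref{eq:tight} and \eqref{eq:large}.

\emph{Suppose that $t_1=t_2=w$.} Then $U(F_2\cup\{0\})=U(F_2)$. Start again from $D=0$. As long as there is an index $i$ with $v_i\notin D$ for all $v\in F_2$, contract $F_2\cup\{0\}$ at $i$. The origin lies in an additional coset, so such a step costs at least twice its gain plus one. Say that this phase ends after $s$ steps at a space $D'$, so that $\dim D'\le ws$. Then contract $F_2\cup\{0\}$ at all indices, which ends at $D_0$. By \eqref{eq:rich},
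\[
m\ge2\rho_0+s\qquad\text{and}\qquad N(D')\ge2(\rho_0-ws).
\]
For every $i$, some $v\in F_2$ has $v_i\in D'$. So some $v\in F_2$, and hence $y$, has at least $m/|L|$ entries in $D'$. This gives $N(D')\le m-m/|L|$. Combining the three inequalities,
\[
m/|L|\le m-2\rho_0+2ws\le(2w+1)(m-2\rho_0).
\]
But $m-2\rho_0\le2\gamma$ by \eqref{eq:tight} and \eqref{eq:rho}. As $c\le m$, this contradicts \eqref{eq:large}.

\subsubsection{The case $t_2=0$}

Here $|L|\le2^{t_1}$, so $q\le t_1\le w\le q$. Thus $w=t_1=q$, the matrix $M$ is defined, and $m\le(w+1)c$.

Split $M$ into blocks according to the connected components of the bipartite graph of its nonzero entries. Each block is square, because all row and column sums are $1$. A block of size $a$ and rank $b$ satisfies
\begin{equation}\label{eq:block}
a\le1+bw .
\end{equation}
Indeed, start with any row. While some column is uncovered, connectedness provides a row that meets both a covered and an uncovered column, and this row covers at most $w$ new columns. The chosen rows are linearly independent.

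\emph{Suppose that no block has $b=1$ and $a=w+1$.} Then \eqref{eq:block} gives $a\le(w+\frac12)b$ for every block. Since $M$ has entries in $\bbK$ and $My=0$,
\[
cw-\gamma\le\rho_0\le m-\rank M\le(w+1)c\cdot\frac{w-1/2}{w+1/2}=cw-\frac c{2w+1}.
\]
This contradicts \eqref{eq:large}.

\emph{Suppose that some block has $b=1$ and $a=w+1$.} Its row and column sums are $1$, so all its entries equal $1/(w+1)$. In a row of $M$ with $w+1$ nonzero entries, these entries are $\lambda_0,\dots,\lambda_w$. Hence the whole matrix $M$ is rational. By \eqref{eq:block}, its kernel has dimension at most $mw/(w+1)\le cw$. The vector $y$ lies in this kernel and has an entry equal to $1$, so $\trdeg\bbQ(y)\le cw-1$.

On the other hand, the origin and $w$ linearly independent vectors of $L$ form a $\bbQ$-rational set. Lemma \ref{lem:exp}, applied over $\bbQ$ with every $G_i$ equal to this set, gives $\trdeg\bbQ(y)\ge cw$. This last contradiction proves the theorem. \qed

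\section{Appendix}\label{sec:appendix}

\subsection{Proof of Lemma \ref{lem:free}}

We use quantifier elimination, that is, Chevalley's theorem over $\bbC$ and the Tarski--Seidenberg theorem over $\bbR$ \cite{BPR06}. It shows that the set where the property fails is a finite union of pieces, each defined over $\bbK_0$ by polynomial equations together with conditions $f\ne0$ or $f>0$. A non-empty piece with no non-trivial equation is open in the Euclidean topology. Since $\bbK_0$ is countable, almost every matrix is free over $\bbK_0$, so such a piece would contain a free matrix. Hence every non-empty piece lies in a hypersurface, and the property holds outside the union of these finitely many hypersurfaces. \qed

\end{document}
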